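# WORST-CASE REGRET AND OPTIMAL SMOOTHING IN KERNEL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ghosh and Chaudhuri (2004) showed that a kernel classifier with any fixed bandwidth approaches the Bayes risk when the populations are equally likely translates of a spherically symmetric unimodal density. We show that this convergence is uniform over all such densities, and that its exact rate in dimension $d$ is $n^{-1/(d+2)}$. No smoothness or moment condition is imposed. For the normal kernel and the usual compactly supported kernels, we find the exact order of the worst-case regret at every bandwidth. The best bandwidth turns out to diverge. For the normal kernel it is $n^{d/(6d+8)}$ and gives the rate $n^{-(d+4)/(6d+8)}$, both up to logarithmic factors that we determine. No bounded kernel with $nh^d\to\infty$ reaches the minimax rate $n^{-1/2}$, but kernels with a power singularity do. This leads to a rule that has no bandwidth and is minimax in rate over the whole model. Its regret is $O(1/n)$ whenever $d\ge3$ and the populations have a finite mean.

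*Key words and phrases:* Bandwidth selection, Bayes risk, location-shift models, minimax rate, singular kernels, spherical symmetry.

## 1. Introduction

Suppose that an observation $x\in R^d$ is to be assigned to one of $J\ge 2$ equally likely populations with densities $f_1,\ldots,f_J$. A rule $\hat\jmath$ constructed from training data has average misclassification probability
$$\Delta=1-\frac1J\int E\{f_{\hat\jmath(x)}(x)\}\,dx .$$
The smallest possible value, the Bayes risk, is attained by maximizing $f_j(x)$ over $j$. We call the excess of $\Delta$ over this value the *regret* of the rule. Given independent samples $X_{j1},\ldots,X_{jn}$ from the $J$ populations, the kernel classifier maximizes instead the estimate
$$\hat f_{jh}(x)=\frac1{nh^d}\sum_{l=1}^nK\{(x-X_{jl})/h\},$$
where $K$ is a density and $h>0$ is the bandwidth (see e.g., Devroye, Györfi and Lugosi (1996)). Ties are broken uniformly at random.

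Density estimation calls for a bandwidth that tends to zero, but classification may not. Let $f_j=g(\cdot-\mu_j)$, where $g$ and $K$ are strictly decreasing functions of the Euclidean norm $|\cdot|$. Theorem 2.1 of Ghosh and Chaudhuri (2004) states that the regret then tends to zero for every fixed $h$, because convolution with $K$ does not change the ordering of the $f_j(x)$. Their Theorem 2.2 treats $h\to\infty$ under a sixth moment condition. These are limit theorems for one density at a time. They give no rate, and so do not say which bandwidth or kernel is preferable. Ghosh and Chaudhuri (2005) obtained analogous consistency results for maximum depth classifiers, and Ghosh, Chaudhuri and Sengupta (2006) proposed combining many bandwidths.

The rates for kernel classifiers that we know of concern shrinking bandwidths and smooth densities. Hall and Kang (2005) expanded the regret for $h\asymp n^{-\rho}$. In one dimension they obtained the orders $n^{-4/5}$ and, in a special case, $n^{-8/9}$, and they showed that heavy tails can spoil these orders. Chanda and Ruymgaart (1989) studied univariate location shifts with prescribed tail decay. Minimax rates for plug-in rules under Hölder and margin conditions are in Audibert and Tsybakov (2007). The model above contains discontinuous, unbounded and arbitrarily heavy-tailed densities, to which these results do not apply.

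A rough calculation suggests what to expect. Take two normal populations with fixed centres and dispersion matrix $R^2I$, where $R$ is large. The difference $f_1-f_2$ has size $R^{-d-1}$, while the estimates have standard deviation of size $(nh^dR^d)^{-1/2}$. The two are comparable when $R=(nh^d)^{1/(d+2)}$, and the regret is then of size $1/R$. This favours a large bandwidth. On the other hand, a smooth kernel with a large bandwidth separates two nearby centres only by a relative amount $h^{-2}$, which can be lost in noise of size $n^{-1/2}$ produced by outlying observations.

In Section 2 we prove that these two effects determine the worst-case regret. In Section 3 we find the best bandwidth, and show that a singularity in the kernel removes the second effect altogether. The main step is to write $g$ as a mixture of uniform densities on balls, and to compare the regret caused by each group of radii with the signal that the same group supplies. All proofs are in the Appendix.

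## 2. Behavior of the Worst-Case Regret as $h$ Varies

Let $\mathcal G$ be the class of all densities on $R^d$ that are nonincreasing functions of $|x|$. We use the same letter for such a density and for its right-continuous radial profile. Fix distinct centres $\mu_1,\ldots,\mu_J$, and define
$$W_n(h)=\sup_{g\in\mathcal G}\ \{\text{regret of the kernel classifier when } f_j=g(\cdot-\mu_j)\}.$$
Restricting the supremum to strictly decreasing $g$ does not change it, since these are $L^1$-dense in $\mathcal G$ and the regret is $L^1$-continuous in $g$ for given $n$ and $h$.

Throughout, the kernel satisfies the following condition.

**(K)** $K\in\mathcal G$, $\int K^2<\infty$, and $K$ is not constant on any interval $(0,t)$.

Square integrability makes the variances finite, which is also used in the proof of Ghosh and Chaudhuri (2004). The last requirement is weaker than their strict monotonicity. It cannot be dropped, since otherwise all the estimates tie on the supports of the $f_j$ when $g$ has bounded support and $h$ is large.

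Unless stated otherwise, $c$, $C$ and $N_0$ are positive constants depending only on $d$, $K$ and the centres, and $A\asymp B$ means $cB\le A\le CB$. Put
$$\alpha=\alpha_n(h)=(nh^d)^{-1/(d+2)}.$$

**Theorem 2.1.** *For every $H>0$ there is a constant $C_H$ such that $W_n(h)\le C_H\,\alpha$ for all $n\ge1$ and $0<h\le H$. Conversely, $W_n(h)\ge c\,\alpha$ for all $n$ and $h$ with $nh^d\ge N_0$. In particular, for each fixed $h$, the worst-case regret has exact order $n^{-1/(d+2)}$.*

Thus the conclusion of Ghosh and Chaudhuri holds uniformly in $g$, at a polynomial rate that is the same for all kernels. For large bandwidths, the shape of $K$ near the origin begins to matter. For $\gamma\in(-d/2,2]$, $\gamma\ne0$, we say that $K$ has *index* $\gamma$ if it is continuously differentiable on some interval $(0,t_0]$ and $-K'(t)\asymp t^{\gamma-1}$ there. The normal, Epanechnikov and biweight kernels have index 2, and the triangular kernel has index 1. A kernel proportional to $|x|^{-p}1\{|x|<1\}$, with $0<p<d/2$, has index $-p$. For $\gamma>0$, put
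$$\beta=\beta_n(h)=\min\{1,\ h^\gamma/\sqrt n\}.$$

**Theorem 2.2.** *The following hold uniformly over $n\ge N_0$ and $nh^d\ge N_0$.*

(a) *If $K$ has index $\gamma<0$, then $W_n(h)\asymp\alpha+n^{-1/2}$.*

(b) *If $K$ has index $\gamma>0$, then $W_n(h)\le C(\alpha+\beta)$. If $K$ also has compact support, then $W_n(h)\asymp\alpha+\beta$.*

(c) *If $K$ is the normal kernel, then*
$$W_n(h)\asymp\begin{cases}\alpha+\beta,&d=1,\\ \alpha+\beta\{\log(e/\beta)\}^{-d/4},&d\ge2.\end{cases}$$

*Further, if $K$ is normal or has compact support, then $W_n(h)\asymp1$ in the remaining range $nh^d<N_0$, for all sufficiently large $n$.*

**Corollary 2.1.** *Suppose that $K$ has index $\gamma>0$ and $nh_n^d\to\infty$. Then $W_n(h_n)\to0$ if and only if $h_n=o(n^{1/(2\gamma)})$.*

Ghosh and Chaudhuri (2004) observed that the error curve for normal populations is nearly flat at large bandwidths. Corollary 2.1 shows how far large bandwidths are safe when $g$ is unknown. With the normal kernel, the threshold is $n^{1/4}$.

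## 3. Choice of the Bandwidth and the Kernel

We first give a benchmark for all classifiers, and show that bounded kernels fall short of it.

**Theorem 3.1.** (a) *For every $n$ and every classifier, there are a normal density $g\in\mathcal G$ and an assignment of the given centres to the labels for which the regret is at least $cn^{-1/2}$. In particular, $W_n(h)\ge cn^{-1/2}$ for all $n$ and $h$.*

(b) *If $K$ is bounded and $nh_n^d\to\infty$, then $\sqrt n\,W_n(h_n)\to\infty$.*

The rate in (a) is to be expected. For two classes the Bayes rule is linear, and empirical risk minimization over half-spaces attains $n^{-1/2}$ by the Vapnik–Chervonenkis theory (see e.g., Devroye, Györfi and Lugosi (1996)). Our question is how close a kernel classifier can come to it.

### 3.1. The best bandwidth

**Corollary 3.1.** *Let $n\to\infty$.*

(a) *If $K$ has compact support and index $\gamma>0$, then*
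$$\inf_{h>0}W_n(h)\asymp n^{-(d+2\gamma)/(2d+2\gamma d+4\gamma)},$$
*and this order is attained exactly when $h\asymp n^{d/(2d+2\gamma d+4\gamma)}$. The same holds, with $\gamma=2$, for the normal kernel when $d=1$.*

(b) *If $K$ is normal and $d\ge2$, then*
$$\inf_{h>0}W_n(h)\asymp n^{-(d+4)/(6d+8)}(\log n)^{-d^2/(12d+16)},$$
*and this order is attained exactly when $h\asymp n^{d/(6d+8)}(\log n)^{d(d+2)/(12d+16)}$.*

(c) *If $K$ has negative index, then $\inf_{h>0}W_n(h)\asymp n^{-1/2}$, and this order is attained by every $h\ge\sqrt n$.*

Table 3.1 compares these choices with a fixed bandwidth and with the order $n^{-1/(d+4)}$ that is customary in density estimation. The exponents for the latter two tend to zero as the dimension grows. Those for the best bandwidths do not.

Table 3.1. Exponent $\theta$ in the worst-case regret $n^{-\theta}$, ignoring logarithms.

| Kernel | Bandwidth | $d=1$ | $d=2$ | $d=4$ | $d=6$ | $d\to\infty$ |
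|---|---|---|---|---|---|---|
| any | $n^{-1/(d+4)}$ | 4/15 | 1/6 | 1/12 | 1/20 | 0 |
| any | fixed | 1/3 | 1/4 | 1/6 | 1/8 | 0 |
| normal, Epanechnikov | best | 5/14 | 3/10 | 1/4 | 5/22 | 1/6 |
| triangular | best | 3/8 | 1/3 | 3/10 | 2/7 | 1/4 |
| negative index | at least $\sqrt n$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

These statements concern nonrandom bandwidths that do not depend on $g$. We do not determine how much a data-based bandwidth can gain for a bounded kernel. For a kernel of negative index, Theorem 3.1(a) shows that it cannot improve the worst-case order.

### 3.2. A rule without a bandwidth

The bandwidths in Corollary 3.1(c) have no upper limit. Letting $h\to\infty$ with the kernel proportional to $|x|^{-p}1\{|x|<1\}$ gives the rule
$$\hat\jmath_p(x)=\arg\max_j\sum_{l=1}^n|x-X_{jl}|^{-p},\qquad 0<p<d/2 .$$
Inverse-distance weights go back to Shepard (1968). Devroye, Györfi and Krzyżak (1998) proved consistency for the exponent $p=d$. Belkin, Rakhlin and Tsybakov (2019) used the truncated kernel above, with $h\to0$, to attain the usual rates of nonparametric regression. Without truncation, an exponent below $d$ can give an inconsistent classifier for general distributions (Barzilai, Kornowski and Shamir (2025)). In the present model the rule is optimal in rate, and the bound is uniform over the centres as well as over $g$.

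**Theorem 3.2.** *Let $0<p<d/2$.*

(a) *For all $n$, $J$, $g\in\mathcal G$ and $\mu_1,\ldots,\mu_J$, the regret of $\hat\jmath_p$ is at most*
$$C_p\,d\,(1-2p/d)^{-1/2}\sqrt{J/n},$$
*where $C_p$ depends only on $p$.*

(b) *If $d\ge3$, then for any distinct centres and any $g\in\mathcal G$ with $\int|x|g(x)\,dx<\infty$, the regret of $\hat\jmath_p$ is $O(1/n)$.*

For example, $p=1/4$ gives regret at most $Cd\sqrt{J/n}$ in every dimension, with an absolute constant $C$. We do not claim that the dependence on $d$ and $J$ is optimal. Part (b) gives the rate familiar from parametric discriminant analysis, although $g$ need not be bounded or continuous.

## Appendix: Proofs

Write $\delta=\min_{i\ne j}|\mu_i-\mu_j|$, $D=\max_{i,j}|\mu_i-\mu_j|$, $r_j=|x-\mu_j|$ and $r_*=\min_jr_j$. Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$, and let $u_\rho$ be the uniform density on the open ball $B(0,\rho)$. The kernel rules and $\hat\jmath_p$ all maximize
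$$S_j=\frac1n\sum_{l=1}^nk(|x-X_{jl}|)$$
for a nonincreasing $k\ge0$. Unless stated otherwise, $k(t)=K(t/h)$.

By the layer-cake formula, each $g\in\mathcal G$ equals $\int u_\rho\,d\nu(\rho)$ for a probability measure $\nu$ on $(0,\infty)$. So we may write $X_{jl}=\mu_j+\rho_{jl}U_{jl}$, where $\rho_{jl}\sim\nu$, $U_{jl}\sim u_1$, and all these variables are independent. For a unit vector $v$ and $U\sim u_1$, put
$$G_\rho(s)=E\,k(|sv-\rho U|),\qquad G=\int G_\rho\,d\nu(\rho).$$
Define $V_\rho$ and $V$ in the same way from $k^2$. Then $ES_j=G(r_j)$ and $\operatorname{Var}S_j\le V(r_j)/n$.

The volume common to two balls is nonincreasing in the distance between their centres. Hence $G_\rho$, $V_\rho$, $G$ and $V$ are nonincreasing. This is the monotonicity used by Ghosh and Chaudhuri (2004), and is a case of the inequality of Anderson (1955). Since $\int V(|x|)\,dx=h^d\int K^2$ and $u_\rho\le(\omega_d\rho^d)^{-1}$, we have
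$$V(s)\le C(h/s)^d,\qquad V_\rho(s)\le C(h/\rho)^d.\tag{A.1}$$
For $r_i<r_j$, Chebyshev's inequality gives
$$P(S_j\ge S_i)\le\frac{2V(r_i)}{n\{G(r_i)-G(r_j)\}^2}.\tag{A.2}$$
A ratio with zero denominator is read as $+\infty$. We repeatedly use
$$\min(1,\theta^2)\le\theta,\qquad\int_0^\infty\min(1,\theta^2/u^2)\,du=2\theta\qquad(\theta\ge0).\tag{A.3}$$

**Lemma 2.1.** *For any nonincreasing $k\ge0$ with $V$ finite on $(0,\infty)$, the regret equals $\int\psi\,d\nu$, where $\psi\ge0$ satisfies $\psi(r)\le dD/r$ and*
$$\psi(r)\le\frac1J\sum_{i\ne j}\frac1{\omega_dr^d}\int_{r_i<r\le r_j}P(S_j\ge S_i)\,dx,\tag{A.4}$$
$$\psi(r)\le\frac d{r^d}\int_0^rs^{d-1}\min\Big[1,\frac{2JV(s)}{n\{G(s)-G(r)\}^2}\Big]ds.\tag{A.5}$$

**Proof of Lemma 2.1.** The regret is $J^{-1}\int E\{g(r_*)-g(r_{\hat\jmath(x)})\}\,dx$. Substituting the mixture for $g$ gives the representation, with
$$\psi(r)=\frac1{J\omega_dr^d}\int P(r_*<r\le r_{\hat\jmath(x)})\,dx .$$
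The event here forces $r-D\le r_*<r$. This confines $x$ to $J$ shells, each of volume at most $d\omega_dDr^{d-1}$, so $\psi(r)\le dD/r$.

If $\mu_i$ is a nearest centre to $x$, the event also implies that $S_j\ge S_i$ for some $j$ with $r_j\ge r$. This gives (A.4). For such $j$ we have $G(r_j)\le G(r)$. By (A.2), the probability of the event is therefore at most the minimum in (A.5) with $s=r_i$. Integrating in polar coordinates about each $\mu_i$ gives (A.5). $\square$

**Lemma 2.2.** *Suppose that $-k'(t)\ge\lambda t$ on $(0,T]$. Then $G_\rho(s)-G_\rho(r)\ge\lambda(r^2-s^2)/2$ whenever $0<s<r\le T-\rho$.*

**Proof of Lemma 2.2.** The function $k(t)+\lambda t^2/2$ is nonincreasing on $(0,T]$. Subtract its value at $T$, extend it by zero, and apply the monotonicity above. It follows that $G_\rho(s)+\lambda E|sv-\rho U|^2/2$ is nonincreasing for $s\le T-\rho$. Finally, $E|sv-\rho U|^2=s^2+\rho^2E|U|^2$. $\square$

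**Proposition 2.1.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\int_{(\varepsilon h,\infty)}\psi\,d\nu\le C_\varepsilon\alpha$ for all $n$, $h$ and $g$.*

**Proof of Proposition 2.1.** Constants in this proof may depend on $\varepsilon$. Write $K(t)=\Lambda((t,\infty))$ for a measure $\Lambda$. By (K), there is $b\in(0,\varepsilon/18]$ with $\Lambda([4b,8b])>0$. We have
$$G_\rho(t)=\frac1{\omega_d\rho^d}\int\operatorname{vol}\{B(0,\rho)\cap B(tv,\tau h)\}\,d\Lambda(\tau).$$

Let $\rho>\varepsilon h$, $|t-\rho|\le2bh$, and $\ell=\tau h$ with $\tau\in[4b,8b]$. Then $t\ge2\ell$ and $|t-\rho|\le\ell/2$. The two bounding spheres meet in a hyperplane whose distance from $tv$ is
$$\frac{|t^2+\ell^2-\rho^2|}{2t}\le\frac{13}{16}\,\ell .$$
Their common section thus has radius $y\ge\ell/2$, and the derivative of the volume with respect to $t$ is $-\omega_{d-1}y^{d-1}\le-ch^{d-1}$. When $d=1$ the derivative is $-1$, so the same bound holds. The volumes for all other $\tau$ are nonincreasing in $t$. Hence, for $\rho>\varepsilon h$ and $s<r$,
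$$G_\rho(s)-G_\rho(r)\ge ch^{d-1}\rho^{-d}\operatorname{length}\big([s,r]\cap[\rho-2bh,\rho+2bh]\big).\tag{A.6}$$

Put $R=1/\alpha$. By Lemma 2.1, the radii $r>R$ contribute at most $dD\alpha$. For the others, define
$$dm(r)=1\{\varepsilon h<r\le R\}\,r^{-d}d\nu(r),\qquad\xi(s)=(nh^ds^d)^{-1/2}.$$
By (A.1) and (A.5), their contribution is at most
$$C\iint_{s<r}s^{d-1}\min\Big[1,\frac{h^{2d}\xi(s)^2}{\{G(s)-G(r)\}^2}\Big]ds\,dm(r).$$
We split this integral into two parts.

If $r-s\ge bh$, integrating (A.6) over $\rho\in(s,r]$ gives $G(s)-G(r)\ge ch^dm((s,r])$. For any nonincreasing $\chi\ge0$, we have $\int_{r>s}\chi\{m((s,r])\}\,dm(r)\le\int_0^\infty\chi(u)\,du$, whether or not $m$ has atoms. By (A.3), this part is at most $C\int_0^Rs^{d-1}\xi(s)\,ds$.

For $r-s<bh$, partition $(\varepsilon h,\infty)$ into intervals $I=(t_I,t_I+bh]$. If $r\in I$, then $s\asymp t_I$, and integrating (A.6) over $\rho\in I$ gives $G(s)-G(r)\ge ch^{d-1}m(I)(r-s)$. By (A.3), the integral in $s$ is at most $Cht_I^{d-1}\xi(t_I)/m(I)$. Integration over $r\in I$ cancels $m(I)$. Only intervals with $t_I<R$ carry mass. Comparing each term with the integral over $(t_I-bh,t_I)$, we again obtain the bound $C\int_0^Rs^{d-1}\xi(s)\,ds$.

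Finally, $\int_0^Rs^{d-1}\xi(s)\,ds=(2/d)R^{d/2}(nh^d)^{-1/2}=2\alpha/d$. $\square$

**Lemma 2.3.** *If $f_1\ge\max_{j\ne1}f_j$ on a set $A$, the regret of any rule is at least*
$$\frac1J\int_A\big(f_1-\max_{j\ne1}f_j\big)\,P\{\hat\jmath(x)\ne1\}\,dx .$$
*If $Y=k(|x-X_{11}|)-k(|x-X_{21}|)$ has mean $m$ and variance $\sigma^2\in(0,\infty)$, the kernel rule satisfies*
$$P\{\hat\jmath(x)\ne1\}\ge\Phi\Big(-\frac{\sqrt n\,m}\sigma\Big)-\frac{C_0}{\sigma^2}E\Big[(Y-m)^2\min\Big\{1,\frac{|Y-m|}{\sigma\sqrt n}\Big\}\Big],\tag{A.7}$$
*where $\Phi$ is the standard normal distribution function and $C_0$ is an absolute constant.*

**Proof of Lemma 2.3.** The first claim follows from the definition of the regret. For the second, note that $P\{\hat\jmath(x)\ne1\}\ge P(S_1-S_2<0)$, and that $S_1-S_2$ is an average of $n$ independent copies of $Y$. The Berry–Esseen inequality under second moments (see e.g., Chen and Shao (2001)) states that the distribution function of the standardized average differs from $\Phi$ by at most the last term in (A.7). $\square$

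**Proof of Theorem 2.1.** *Upper bound.* By (K), we can choose $\varepsilon\in(0,\delta/(4H)]$ such that $c_1=K(2\varepsilon)-K(\delta/(2H))>0$. In view of Proposition 2.1, only the radii $r\le\varepsilon h$ remain. Let $w=\nu((0,\varepsilon h])$, which we may assume to be positive.

Take $r_i<\varepsilon h$ and $j\ne i$, so that $r_j\ge\delta-\varepsilon h\ge\varepsilon h$. In $S_i$, replace each summand having $\rho_{il}\le\varepsilon h$ by $K(2\varepsilon)$. This gives an average $S_i'\le S_i$. For $\rho\le\varepsilon h$ we have $G_\rho(r_j)\le K(\delta/(2H))$, and for all other $\rho$ we have $G_\rho(r_j)\le G_\rho(r_i)$. Hence $E(S_i'-S_j)\ge c_1w$. By (A.1), both $S_i'$ and $S_j$ have variance at most $C_H/n$. Chebyshev's inequality and (A.3) now give $P(S_j\ge S_i)\le C_H/(w\sqrt n)$. By (A.4), the radii $r\le\varepsilon h$ contribute at most $C_Hn^{-1/2}$. This suffices, since $n^{-1/2}\le H^{d/(d+2)}\alpha$.

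*Lower bound.* Relabel and translate so that $\mu_1=0$ is a vertex of the convex hull of the centres. There are a ball $A\subset B(0,2)$ and $c_2>0$ such that $z'\mu_j\le-c_2$ for all $z\in A$ and $j\ne1$. Let $g$ be the $N(0,R^2I)$ density, with $R\ge1$. On $RA$ we have $f_j/f_1\le e^{-c_2/R}$ for $j\ne1$, and so
$$f_1-\max_{j\ne1}f_j\ge cR^{-d-1}\quad\text{on }RA.\tag{A.8}$$

Suppose that $h\le\sqrt n$, and take $R=M/\alpha$ with a constant $M\ge1$. Put $q=(h/R)^d$. Then $q\le M^{-d}$ and $nq=R^2M^{-d-2}$. Let $x\in RA$. We have $f_j\le CR^{-d}$ and $|f_1-f_2|\le CR^{-d-1}$ everywhere, and $f_1\ge cR^{-d}$ on $B(x,h)$. In the notation of Lemma 2.3, it follows that
$$|m|\le Cq/R,\qquad\sigma^2\ge cq-Cq^2,$$
with constants free of $M$. Fix $M$ so large that $\sigma^2\ge cq/2$ and $\sqrt n|m|/\sigma\le CM^{-(d+2)/2}\le1$. Then $\sigma\sqrt n\ge cR$.

Now $|Y-m|$ is at most twice the largest of $|m|$, $k(|x-X_{11}|)$ and $k(|x-X_{21}|)$. The last term in (A.7) is therefore at most
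$$C\int K(y)^2\min\{1,K(y)/R\}\,dy+CR^{-2}.$$
This tends to zero as $R\to\infty$, by dominated convergence. Hence $P\{\hat\jmath(x)\ne1\}\ge\Phi(-1)/2$ on $RA$ once $nh^d\ge N_0$. Lemma 2.3 and (A.8) give $W_n(h)\ge c/R\ge c'\alpha$.

If $h>\sqrt n$, then $\alpha<n^{-1/2}$. The claim then follows from Theorem 3.1(a), whose proof uses only (A.8) and Lemma 2.3. $\square$

**Lemma 2.4.** *Let $p>0$, $F(r)=\nu((0,r])$ and $M(r)=\int\min\{1,(r/\rho)^{2p}\}\,d\nu(\rho)$. For every probability measure $\nu$ on $(0,\infty)$,*
$$\int\frac{M(r)^{1/2}}{F(2r)}\,d\nu(r)\le\sum_{i\ge1}(i+2)2^{-p(i-1)} .$$

**Proof of Lemma 2.4.** For integers $l$, put $F_l=F(2^l)$ and $w_l=F_l-F_{l-1}$. If $2^{l-1}<r\le2^l$, then $F(2r)\ge F_l$ and $M(r)\le\sum_{i\ge1}2^{-2p(i-1)}F_{l+i}$. The integral is thus at most
$$\sum_{i\ge1}2^{-p(i-1)}\sum_{l:\,w_l>0}\frac{w_l}{F_l}\,F_{l+i}^{1/2}.$$
Since $w_l\le F_l$,
$$\frac{w_l}{F_l}F_{l+i}^{1/2}\le\frac{w_l}{F_l^{1/2}}+\big(F_{l+i}^{1/2}-F_l^{1/2}\big)\le2\big(F_l^{1/2}-F_{l-1}^{1/2}\big)+\big(F_{l+i}^{1/2}-F_l^{1/2}\big).$$
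The sum of the right side over all $l$ telescopes to $2+i$. $\square$

**Proposition 2.2.** *Let $0<p<d/2$ and $0<r_0\le\infty$. Suppose that $k(t)\le At^{-p}$ for all $t>0$, and that $-k'(t)\ge t^{-p-1}/A$ for $0<t\le3r_0$. Then*
$$\int_{r\le r_0}\psi\,d\nu\le C_{p,A}\,d\,(1-2p/d)^{-1/2}\sqrt{J/n},$$
*where $C_{p,A}$ depends only on $p$ and $A$.*

**Proof of Proposition 2.2.** Constants in this proof depend only on $p$ and $A$. For $0<b<d$,
$$E|sv-\rho U|^{-b}\le2^b(1-b/d)^{-1}\max(s,\rho)^{-b}.\tag{A.9}$$
Indeed, if $s\ge2\rho$, the distance is at least $s/2$. If $s<2\rho$, the expectation is at most its value at $s=0$, which is $\rho^{-b}(1-b/d)^{-1}$. Taking $b=2p$ gives
$$V(s)\le C(1-2p/d)^{-1}s^{-2p}M(r)\qquad(s<r).$$

Let $r\le r_0$ and $u=s/r<1$. Lemma 2.2, with $T=3r$ and $\lambda=(3r)^{-p-2}/A$, applies to every $\rho\le2r$. Hence $G(s)-G(r)\ge cF(2r)r^{-p}(1-u)$. By (A.5),
$$\psi(r)\le d\int_0^1u^{d-1}\min\Big\{1,\frac{\theta^2}{u^{2p}(1-u)^2}\Big\}du,\qquad\theta=C\Big\{\frac{J}{n(1-2p/d)}\Big\}^{1/2}\frac{M(r)^{1/2}}{F(2r)} .$$
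By (A.3), the range $u\ge1/2$ contributes at most $2^{p+1}d\theta$, and the range $u<1/2$ contributes at most $2d\theta/(d-p)\le4\theta$. Lemma 2.4 completes the proof. $\square$

**Lemma 2.5.** *For $i\ne j$, let $t=t(x)$ be the distance from $x$ to the hyperplane $r_i=r_j$, so that $|r_j^2-r_i^2|\ge2\delta t$. For $r,\tau>0$, put*
$$I_q=\frac1{\omega_dr^d}\int_{r_i<r\le r_j}\min\{1,(\tau/t)^q\}\,dx .$$
*If $d\ge2$, then $I_2\le C\min(1,\tau^{3/2})$. If $d\ge3$ and $q>2$, then $I_q\le C_q\tau^2/r^3$. The constants do not depend on $r$ or $\tau$.*

**Proof of Lemma 2.5.** Let $b=|\mu_i-\mu_j|/2$. The one-dimensional marginal of $u_r$ is $\bar u(y)=c_dr^{-1}(1-y^2/r^2)_+^{(d-1)/2}$. On the half-space $r_i<r_j$, the indicator of the domain of integration is $1\{r_i<r\}-1\{r_j<r\}$. Therefore
$$I_q=\int_0^\infty\min\{1,(\tau/t)^q\}\,Q(t)\,dt,\qquad Q(t)=\bar u(b-t)-\bar u(b+t),$$
where $Q\ge0$ and $\int_0^\infty Q\le1$. The two values of $y^2/r^2$ in $Q(t)$ differ by $4bt/r^2$.

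For $d\ge3$, the function $z\mapsto z_+^{(d-1)/2}$ is Lipschitz on $(-\infty,1]$. So $Q(t)\le Ct/r^3$, which gives the second claim.

For $d\ge2$, the same function is Hölder continuous of order $1/2$, so $Q(t)\le Ct^{1/2}/r^2$. Moreover, $Q(t)=0$ if $t\le b/2$ and $r\le b/2$. Hence $Q(t)\le Ct^{1/2}$ for $t\le b/2$ and all $r$. It follows that $I_2\le C\tau^{3/2}+4\tau^2/b^2$. As $I_2\le1$, the first claim follows. $\square$

For a bounded kernel, write $K(0)=K(0+)$ and $\zeta(h)=K(0)-K(2\delta/h)$. For any kernel, write $\bar K(u)=\int_{|y|\ge u}K(y)\,dy$.

**Proposition 2.3.** *Let $K$ be bounded. There is a constant $L_0\ge2$ such that, for $h\ge2\delta$, $L\ge L_0$ and $0<w\le1/2$,*
$$W_n(h)\ge\frac wJ\Big[\Phi\Big(-C\sqrt n\,L^{d/2}\big\{w\zeta(h)+h^{-2}\bar K(L-1)\big\}\Big)-C\sqrt{L^d/n}\Big].$$

**Proof of Proposition 2.3.** Fix a twice continuously differentiable $\varphi\in\mathcal G$ that has compact support and is constant on the unit ball. Put $\varphi_L=L^{-d}\varphi(\cdot/L)$. Let $a=\delta/2$, relabel so that $|\mu_1-\mu_2|=\delta$, and take
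$$g=wu_a+(1-w)\varphi_{Lh}.$$
For $x\in B(\mu_1,a)$, we have $r_1<a<r_2<3a\le h$ and $f_1-\max_{j\ne1}f_j\ge w/(\omega_da^d)$.

We apply (A.7) at such an $x$. The first component of $g$ contributes at most $w\zeta(h)$ to $m$. The second contributes $(1-w)\{\Psi(r_1/h)-\Psi(r_2/h)\}$, where $\Psi$ is the radial function $K*\varphi_L$. The Hessian of $\varphi_L$ is bounded uniformly in $L\ge2$ and vanishes on $B(0,L)$. So the Hessian of $\Psi$ has norm at most $C\bar K(L-1)$ on the unit ball. Since $\nabla\Psi(0)=0$,
$$m\le w\zeta(h)+Ch^{-2}\bar K(L-1).$$
Next, $\sigma^2$ is at least $1-w$ times the variance of $k(|x-X_{11}|)$ under the second component. Thus, if $L_0$ is large enough,
$$\sigma^2\ge\frac12\Big\{\varphi(0)L^{-d}\int_{|y|\le1}K^2-\varphi(0)^2L^{-2d}\Big\}\ge cL^{-d}.$$
As $|Y-m|\le2K(0)$, the last term in (A.7) is at most $C\sqrt{L^d/n}$. Lemma 2.3, with $A=B(\mu_1,a)$, gives the result. $\square$

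**Proof of Theorem 2.2.** *Part* (a). Let $p=-\gamma$. We have $K(t)\le Ct^{-p}$ for all $t$. Near zero this follows from the index condition, and for large $t$ from $K(t)\le(\omega_dt^d)^{-1}$. Multiplying $k$ by a constant changes neither the rule nor $\psi$. The upper bound therefore follows from Proposition 2.2, with $k(t)=h^{-p}K(t/h)$ and $r_0=t_0h/3$, and Proposition 2.1, with $\varepsilon=t_0/3$. The lower bound follows from Theorems 2.1 and 3.1(a).

*Upper bound in* (b). By Theorem 2.1, we may assume that $h>\delta/t_0$. Apply Proposition 2.1 with $\varepsilon=t_0/4$, and put $a=\delta/8$. The kernel is bounded, so $V\le K(0)^2$.

First consider the radii $r\le a$, and let $w=\nu((0,a])$. If $r_i<a$ and $j\ne i$, then $r_j\ge7a$, and
$$G(r_i)-G(r_j)\ge w\{k(2a)-k(6a)\}\ge cwh^{-\gamma}.$$
By (A.2)–(A.4), these radii contribute at most $Ch^\gamma/\sqrt n$.

Next consider an interval $I=(b,2b]$, where $b=2^la<\varepsilon h$ and $l\ge0$. Since $\gamma\le2$, Lemma 2.2 applies with $T=4b$ and $\lambda=ch^{-\gamma}b^{\gamma-2}$. For $r\in I$ and $s<r$, it gives
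$$G(s)-G(r)\ge c\,\nu(I)(b/h)^\gamma(1-s/r).$$
By (A.5) and (A.3), $\psi(r)\le C(h/b)^\gamma/\{\nu(I)\sqrt n\}$. So $I$ contributes at most $C2^{-l\gamma}h^\gamma/\sqrt n$. Summing over $l$, and using $W_n(h)\le1$, we get $W_n(h)\le C(\alpha+\beta)$.

*Upper bound in* (c). For $d=1$ this is contained in (b). Let $d\ge2$, and put $\ell(w)=\{\log(e/w)\}^{-d/4}$, which is increasing on $(0,1]$. We may assume that $h>D$ and $\beta<1$, and take $k(t)=\exp\{-t^2/(2h^2)\}$. By Proposition 2.1, only the radii $r\le h$ remain. Define
$$w=\int\exp\{-(2+\rho/h)^2/2\}\,d\nu(\rho).$$
Then $\nu((0,Lh])\le we^{4+L^2}$ for every $L>0$. In particular, $\nu((0,h])\le Cw$. Taking $L^2=\frac12\log(e/w)$ and using (A.1), we obtain
$$V\le\nu((0,Lh])+CL^{-d}\le C\sqrt w+C\ell(w)^2\le C\ell(w)^2 .$$

If $r_i<r\le r_j$ and $r\le h$, then $r_j\le2h$. For each $\rho$, apply Lemma 2.2 with $T=2h+\rho$ and $\lambda=h^{-2}k(T)$. This gives $G(r_i)-G(r_j)\ge w\delta t/h^2$, with $t$ as in Lemma 2.5. By (A.2), (A.4) and Lemma 2.5,
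$$\int_{(0,h]}\psi\,d\nu\le Cw\min(1,\tau^{3/2}),\qquad\tau=\beta\ell(w)/w .$$
If $w\le\sqrt\beta$, the right side is at most $Cw\tau\le C\beta\ell(\sqrt\beta)\le C\beta\ell(\beta)$. If $w>\sqrt\beta$, it is at most $C\beta^{3/2}w^{-1/2}\le C\beta^{5/4}\le C\beta\ell(\beta)$.

*Lower bounds in* (b) *and* (c). Theorem 2.1 supplies the term $\alpha$. If $h<2\delta$, then $\beta\le C\alpha$, and nothing more is needed. So let $h\ge2\delta$, and note that $\zeta(h)\le Ch^{-\gamma}$.

If $K$ has compact support, fix $L\ge L_0$ with $\bar K(L-1)=0$, and take $w=\beta/2$ in Proposition 2.3. The argument of $\Phi$ is bounded, so $W_n(h)\ge c\beta$ for $n\ge N_0$.

If $K$ is normal, take $L=L_0\{\log(e/\beta)\}^{1/2}$ and $w=\beta L^{-d/2}/2$. Then $L^{d/2}\bar K(L-1)\le Ce^{-L^2/4}\le C\beta$, and the argument of $\Phi$ is again bounded. Since $\beta\ge c/\sqrt n$, we have $L^d/n\to0$ uniformly in $h$. Hence $W_n(h)\ge c\beta\ell(\beta)$ for $n\ge N_0$.

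If $K$ is normal and $d=1$, use the density in the proof of Proposition 2.3, with $a=\delta/2$, $w=1/2$ and $L=L_0$. Let $A$ be the interval of points with $r_1=a-t$ and $r_2=a+t$, where $0<t<a\beta$. The function $G$ extends to an even function with $|G''|\le Ch^{-2}$. On $A$ we thus have $m\le Ch^{-2}t\le C/\sqrt n$. Also $\sigma\ge c$ and $f_1-\max_{j\ne1}f_j\ge c$ there. Lemma 2.3 gives $W_n(h)\ge c\beta$ for $n\ge N_0$.

*The range $nh^d<N_0$.* Let $g$ be standard normal, let $x\in B(\mu_1,\delta/4)$, and put $b=(N_0/n)^{1/d}>h$. Then $f_1-\max_{j\ne1}f_j\ge c$ at $x$. Fix a large $L$. Let $E_1$ be the event that no $X_{1l}$ lies in $B(x,Lb)$, and let $E_2$ be the event that some $X_{2l}$ lies in $B(x,b)$. For large $n$, these independent events have probabilities bounded away from zero, and
$$E(nS_1\mid E_1)\le2g(0)N_0\bar K(Lb/h).$$
If $K$ has compact support, choose $L$ with $\bar K(L)=0$. Then $S_1=0$ on $E_1$, and class 1 is selected with conditional probability at most $1/2$. If $K$ is normal, choose $L$ so that $2g(0)N_0\bar K(Lu)\le K(u)/2$ for all $u\ge1$. By Markov's inequality, given $E_1\cap E_2$, we have $nS_1<K(b/h)\le nS_2$ with probability at least $1/2$. In both cases Lemma 2.3 gives $W_n(h)\ge c$. $\square$

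**Proof of Corollary 2.1.** Sufficiency follows from Theorem 2.2(b). For necessity, suppose that $h_n^\gamma\ge\varepsilon\sqrt n$ along a subsequence. Apply Proposition 2.3 with $w=1/2$ and $L=L_0$. Since $\gamma\le2$, the quantity $\sqrt n\{\zeta(h_n)+h_n^{-2}\}$ is bounded along this subsequence. Hence $W_n(h_n)$ does not tend to zero. $\square$

**Proof of Theorem 3.1.** (a) We use Le Cam's two-point method. Let $P$ be the normal model of (A.8), with $R=\sqrt{2n}\max(1,D)$. Let $P'$ be the same model with the centres of classes 1 and 2 interchanged. The Kullback–Leibler divergence between the two laws of the training data is $n|\mu_1-\mu_2|^2/R^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for every rule and every $x$,
$$P\{\hat\jmath(x)\ne1\}+P'\{\hat\jmath(x)\ne2\}\ge1/2 .$$
By (A.8) and the first part of Lemma 2.3, the two regrets add up to at least $c/R$. The kernel rule treats the labels symmetrically, so its two regrets are equal.

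(b) Suppose that $\sqrt n\,W_n(h_n)$ is bounded along a subsequence. The lower bound in Theorem 2.1 forces $h_n\ge c\sqrt n$ there, and so $\zeta(h_n)\to0$. Apply Proposition 2.3 with $L=L_0$ and $w_n=\min[1/2,\{\sqrt n\,\zeta(h_n)\}^{-1}]$. The argument of $\Phi$ is bounded, so $\sqrt n\,W_n(h_n)\ge c\sqrt n\,w_n\to\infty$. This is a contradiction. $\square$

**Proof of Corollary 3.1.** In (a) and (b), the range $nh^d<N_0$ is excluded by the last assertion of Theorem 2.2. In the other range, $W_n(h)$ has the order of a sum of one decreasing and one increasing function of $h$. The two are of the same order when
$$(nh^d)^{-1/(d+2)}\asymp\frac{h^\gamma}{\sqrt n}\ \ \text{in (a)},\qquad(nh^d)^{-1/(d+2)}\asymp\frac{h^2}{\sqrt n}(\log n)^{-d/4}\ \ \text{in (b)}.$$
Solving gives the stated bandwidths and rates. Changing $h$ by a factor tending to zero or infinity increases one of the two terms by an unbounded factor. Part (c) follows from Theorems 2.2(a) and 3.1(a). $\square$

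**Proof of Theorem 3.2.** Part (a) is Proposition 2.2 with $k(t)=t^{-p}$, $A=\max(1,1/p)$ and $r_0=\infty$.

In (b), constants may depend on $g$, $p$ and the centres. Put $a=\delta/4$. We bound $P(S_j\ge S_i)$ on the set $r_i<r\le r_j$ appearing in (A.4).

Suppose first that $r_i<a$, so that $r_j\ge3a$. Lemma 2.2 gives $G(a)>G(3a)$. Let $G^M$ and $S_i^M$ be defined from $\min(k,M)$ in place of $k$. By monotone convergence, $G^M(a)>G(3a)$ for some finite $M$. We have $S_i\ge S_i^M$ and
$$E(S_i^M-S_j)\ge G^M(a)-G(3a)>0,\qquad\operatorname{Var}(S_i^M-S_j)\le\{M^2+V(3a)\}/n .$$
Hence $P(S_j\ge S_i)\le C/n$.

Now suppose that $r_i\ge a$. Choose $\rho_0$ with $\nu((0,\rho_0])>0$. Apply Lemma 2.2 to all $\rho\le\rho_0$, with $T=r_j+\rho_0\le Cr_i$ and $\lambda=pT^{-p-2}$. With $t$ as in Lemma 2.5, this gives
$$G(r_i)-G(r_j)\ge c\,r_i^{-p-2}\,t .$$
Choose $q>2$ with $pq<d$. By the Marcinkiewicz–Zygmund inequality, an average of $n$ independent copies of a centred variable $Z$ has $q$th absolute moment at most $C_qn^{-q/2}E|Z|^q$. Together with (A.9) for $b=pq$, this yields
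$$E|S_i-S_j-E(S_i-S_j)|^q\le Cn^{-q/2}r_i^{-pq}.$$
Since $r_i<r$, Markov's inequality gives $P(S_j\ge S_i)\le\min\{1,(\tau/t)^q\}$ with $\tau=Cr^2/\sqrt n$.

Combining the two cases with (A.4) and Lemma 2.5, we obtain
$$\psi(r)\le C/n+C\tau^2/r^3\le C(1+r)/n .$$
Finally, $\int r\,d\nu(r)=(1+1/d)\int|x|g(x)\,dx<\infty$, so the regret is $O(1/n)$. $\square$
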